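\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools,booktabs}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{Exact Almost Sure Rates for Offline Learning of Decision Functions in Monotone Games with Expectation Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
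\maketitle

\begin{abstract}
We study monotone games in which each player learns a decision function from $n$ samples, with a fixed ridge penalty and a convex Lipschitz expectation constraint satisfying Slater's condition.
Huang and Hu proved that the empirical equilibrium converges almost surely.
Under their assumptions, we show that its error is almost surely $o(n^{-1/4})$ and that no learning rule has a faster guarantee, already with two basis functions.
The iterated logarithm present in the constraint estimates does not reach the equilibrium: a bound of order $n^{-1/4}$ holds with high probability for all sample sizes at once.
We also show that a nonincreasing sequence $r_n^2$ is an eventual lower bound on the mean-square error of the empirical equilibrium in some fixed game if and only if $\sum_n r_n^2/\sqrt n<\infty$.
\end{abstract}

\section{Introduction}

Players in a stochastic game often observe side information before they act.
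A manufacturer sees market indicators before choosing a quantity, and an investor sees economic data before rebalancing.
A strategy is then a function from features to decisions, and budgets or risk limits are imposed on it in expectation.
When the distribution is unknown, both the objectives and the constraints have to be estimated from data.

Huang and Hu \cite{HH} formulated this problem for monotone games and finite-dimensional function spaces.
They proved that the equilibrium $\ba_n$ of the empirical game converges almost surely (a.s.) to the equilibrium $\ba_\star$ of the expected-value game with the same regularization.
Their degree argument gives no rate.
We ask for the strongest rate that their assumptions support.

There is a natural guess.
By the law of the iterated logarithm, the error of an estimated constraint is of order $\sqrt{\log\log n/n}$ infinitely often.
The solution of a strongly monotone variational inequality (VI) is, in general, only $1/2$-H\"older in its feasible set.
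Together these facts suggest the rate $(\log\log n/n)^{1/4}$.
We show that the exponent is right and that the iterated logarithm is absent.
Each time the equilibrium moves by the square root of a change in the constraint levels, the Lagrange multipliers must move by a constant amount.
They are bounded and monotone in the levels, so this can happen at only a few scales.

\textit{Contributions: }
All results are under the assumptions of \cite{HH}, with a fixed regularization weight.
We prove that, with probability at least $1-\delta$ and simultaneously for all $n$, the squared error is at most an absolute constant times $K\sqrt{\log(6/\delta)/n}$, plus a term of order $\log(n/\delta)/n$ (Theorem~\ref{thm:upper}).
The scale $K$ is explicit, linear in the number of players, and independent of the number of basis functions.
If the Slater margin is at most one eighth of the bound on the constraints and $\delta\le1/8$, no learning rule improves the leading term by more than an absolute factor, even at one large sample size known in advance (Theorem~\ref{thm:minimax}).
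In every fixed game, $n^{1/4}\norm{\ba_n-\ba_\star}\to0$ a.s.
For every learning rule and every faster rate, some fixed distribution violates that rate a.s.\ (Theorem~\ref{thm:individual}).
Finally, a series test determines which nonincreasing sequences can bound the mean-square error of $\ba_n$ from below (Corollary~\ref{cor:exact}).
The lower bounds use two basis functions, linear costs, and a constraint function with one kink.

\textit{Related Work: }
Wang and Ahmed \cite{WA} studied the approximation of feasible sets defined by expectations, and Oliveira and Thompson \cite{OT} gave finite-sample guarantees for feasibility and objective values.
Root-$n$ limit theorems are known for optimal values \cite{Sh}, and for solutions under regularity conditions that are not assumed here \cite{KR,DR}.
H\"older stability with exponent $1/2$, and the possible failure of Lipschitz stability, are classical \cite{Yen,BS}.
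A bound of order $n^{-1/4}$ at a fixed sample size follows routinely from it, and we do not claim that bound as new.

The closest a.s.\ results that we know are those of Banholzer et al.\ \cite{BFW} and Nguyen et al.\ \cite{NWG}, for one agent and a known feasible set.
They transfer a uniform law of the iterated logarithm to the minimizers.
For example, \cite[Thm.~4.6]{NWG} gives $O((\log\log n/n)^{1/4})$ under quadratic growth.
The same transfer, combined with H\"older stability, gives this order in our setting, and Theorem~\ref{thm:upper} improves on it.
For regular parameters, an iterated logarithm is the necessary price of validity at all sample sizes, as shown by Farrell \cite{Fa}, Kirichenko and Gr\"unwald \cite{KG}, and Duchi and Haque \cite{DH}.
The authors of \cite{KG} ask when fixed-sample and time-uniform minimax rates coincide.
Our results give a finite-dimensional problem in which they do.

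Our proofs borrow several ideas.
We use Hardy's inequality \cite{HLP}, Robbins' method of mixtures \cite{Ro,HRMS}, and the self-normalized supermartingale of Bercu and Touati \cite{BT}.
Comparing solutions through sampled subgradients at a deterministic point is also a known device; see, e.g., \cite[Lemma~A.1]{ADS}.
Lower bounds for a fixed distribution follow the tradition of Antos and Lugosi \cite{AL}.
The main new step is to use the sensitivity of the equilibrium itself as the mixing weight.

\textit{Notations: }
We write $[N]=\{1,\dots,N\}$, $x\vee y=\max(x,y)$ and $x_+=x\vee0$.
The symbol $\norm{\cdot}$ is the Euclidean norm of a vector or the operator norm of a matrix, and $[v^i]_i$ is a stacked vector.
The standard basis of $\RR^2$ is $e_1,e_2$.
The total variation distance is $\TV(P,Q)=\sup_A|P(A)-Q(A)|$.
Table~\ref{tab:not} lists the recurring symbols.

\begin{table}
\centering
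\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$\BB$ & Closed ball of radius $R$ in $\RR^d$\\
$\FF$, $\FF_n$ & Expected and empirical pseudo-gradients\\
$\hh^i$, $\hh^i_n$ & Expected and empirical constraints of player $i$\\
$\ba_\star$, $\ba_n$ & True and empirical equilibria\\
$\ba(b)$ & True equilibrium at constraint levels $b$\\
$\Lambda$, $K$ & Multiplier bound and error scale, see \eqref{eq:K}\\
\bottomrule
\end{tabular}
\caption{Recurring Symbols}
\label{tab:not}
\end{table}

\section{Problem Setup and Preliminaries}

\subsection{The Game and Its Finite-Sample Approximation}

We use the model of \cite{HH}.
There are $N$ players, an observed feature $X\in\mathcal X$, and an unobserved variable $Y\in\mathcal Y$.
Let $\Phi:\mathcal X\to\RR^d$ be a vector of basis functions.
Player $i$ chooses $a^i\in\BB$ and plays $\hat z^i(X)=\ip{a^i}{\Phi(X)}$.
For a fixed $\lambda>0$, it minimizes
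\[
\E\big[J^i(\hat z^i(X);Y,\hat z^{-i}(X))\big]+\tfrac\lambda2\norm{a^i}^2
\]
subject to $\hh^i(a^i)\coloneqq\E[h^i(\hat z^i(X);Y)]\le0$.
Let $F(z;y)\in\RR^N$ collect the derivatives of the $J^i$ in their own decisions.
The pseudo-gradient in the coefficients $\ba=[a^i]_i$ has blocks
\[
\FF^i(\ba)=\E\big[F^i(\hat z(X);Y)\Phi(X)\big]+\lambda a^i .
\]
Let $(X^k,Y^k)_{k\ge1}$ be independent copies of $(X,Y)$.
Averaging over the first $n$ of them in place of taking expectations defines $\FF_n$ and $\hh^i_n$.
We write $\hh(\ba)=[\hh^i(a^i)]_i$, and likewise $\hh_n(\ba)$.

\subsection{Standing Assumptions and Error Scale}

The following are the assumptions of \cite{HH}.
The normalization of $\Phi$ can be arranged by rescaling the decisions.

\begin{assumption}\label{as:1}
The sets $\mathcal X$ and $\mathcal Y$ are compact, $\Phi$ is continuous with $\max_x\norm{\Phi(x)}=1$, and each $J^i$ is continuously differentiable in $z^i$.
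\end{assumption}

\begin{assumption}\label{as:2}
On $[-R,R]^N$ and $[-R,R]$, respectively, $F(\cdot;y)$ and $h^i(\cdot;y)$ are Lipschitz with constants $L_F$ and $L_h$.
They are measurable in $y$ and satisfy $|F^i|\le M_F$ and $|h^i|\le M_h$.
\end{assumption}

\begin{assumption}\label{as:3}
Each $F(\cdot;y)$ is monotone and each $h^i(\cdot;y)$ is convex.
\end{assumption}

\begin{assumption}\label{as:4}
There are $\eps_h>0$ and $a^i_\circ\in\BB$ with $\hh^i(a^i_\circ)\le-\eps_h$ for all $i$.
\end{assumption}

Both $\FF$ and $\FF_n$ are $\lambda$-strongly monotone.
The equilibrium $\ba_\star$ is the unique point of $\mathbb A=\{\ba\in\BB^N:\hh(\ba)\le0\}$ with $\ip{\FF(\ba_\star)}{\ba-\ba_\star}\ge0$ for all $\ba\in\mathbb A$.
The empirical equilibrium $\ba_n$ solves the same VI with $\FF_n$ and $\hh_n$.
We set $\ba_n=0$ if the empirical feasible set is empty.
A \emph{learning rule} is any sequence $\hat\ba_n$ of measurable, possibly randomized, functions of the first $n$ samples.
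It may use everything about the game except the law of $(X,Y)$.

The blocks of $\FF$ and $\FF_n$ have norm at most $G\coloneqq M_F+\lambda R$.
Define
\begin{equation}\label{eq:K}
\Lambda\coloneqq\frac{4RG}{\eps_h},\qquad
K\coloneqq\frac{NRGM_h}{\lambda\eps_h}=\frac{N\Lambda M_h}{4\lambda}.
\end{equation}
Lower-order terms involve the constant
\[
K'\coloneqq48K+\frac{32N(M_F+\Lambda L_h)^2}{\lambda^2}+\frac{128NR^2M_h^2}{\eps_h^2}.
\]
None of these constants depends on $d$ or $L_F$.

\section{Upper Bounds for Finite-Sample Approximations}

\subsection{Probabilistic Tools}

Let $S_k$ be the partial sums of i.i.d.\ centered vectors of norm at most $c$ in a Euclidean space.
Pinelis' inequality \cite[Thm.~3.5]{Pi} states that
\begin{equation}\label{eq:pinelis}
\PP\Big\{\max_{k\le n}\norm{S_k}\ge r\Big\}\le2\exp\Big(-\frac{r^2}{2nc^2}\Big).
\end{equation}
If the space is $\RR^N$ and $c=1$, let $Z$ be centered Gaussian with the covariance of $S_1$.
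Zhai \cite[Thm.~1.1]{Zh} bounds the quadratic Wasserstein distance, with an absolute constant $C$, by
\begin{equation}\label{eq:zhai}
W_2(S_n/\sqrt n,Z)\le C\sqrt N\,(1+\log n)/\sqrt n .
\end{equation}
We also use Ville's inequality: a nonnegative supermartingale satisfies $\PP\{\sup_n\mathcal M_n\ge r\}\le\E\mathcal M_0/r$.
The results of this section are proved in Appendix~A.

\subsection{Reduction to Constraint Levels}

For $b\in\RR^N$, let $\ba(b)$ solve the VI for $\FF$ under the constraints $\hh^i(a^i)\le b^i\vee(-\eps_h/2)$.
In particular, $\ba(0)=\ba_\star$.
The next definition captures how $\ba(b)$ can move away from $\ba_\star$.

\begin{definition}
A function $f:\RR^N\to[0,\infty)$ is \emph{admissible} if it is $1$-Lipschitz and
\begin{equation}\label{eq:hardy}
\int_0^\infty\frac{f(tw)}{t^2}\,dt\le4\norm w\qquad\text{for all }w\in\RR^N .
\end{equation}
\end{definition}

An admissible function has $f(0)=0$, so $f(w)\le\norm w$.
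By \eqref{eq:hardy}, along any ray it comes within a given factor of this bound at only boundedly many dyadic scales.

\begin{lemma}\label{le:levels}
Under Assumptions~\ref{as:1} to~\ref{as:4}, there is an admissible $f$ such that
\[
\norm{\ba(2M_h\sqrt N\,w)-\ba_\star}^2\le16Kf(w)\quad\text{for all }w\in\RR^N .
\]
\end{lemma}

Sampling perturbs the whole pseudo-gradient and the whole of each constraint function.
To leading order, however, only the $N$ constraint values at $\ba_\star$ matter.
Put
\[
\bar\xi_n\coloneqq\frac{\hh(\ba_\star)-\hh_n(\ba_\star)}{2M_h\sqrt N}.
\]
This is the mean of $n$ i.i.d.\ centered vectors of norm at most one.

\begin{proposition}\label{pr:reduction}
Let Assumptions~\ref{as:1} to~\ref{as:4} hold, and let $f$ be as in Lemma~\ref{le:levels}.
For each $n\ge1$ and $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
\norm{\ba_n-\ba_\star}^2\le64Kf(\bar\xi_n)+\frac{K'}n\log\frac{6N(n+1)^N}{\eta}.
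\]
\end{proposition}

\subsection{Removal of the Iterated Logarithm}

Unless the summands vanish, $\sup_n\sqrt n\norm{\bar\xi_n}=\infty$ a.s.
Replacing the norm by an admissible function makes this supremum sub-Gaussian, with constants that do not depend on the dimension.

\begin{proposition}\label{pr:maximal}
Let $f$ be admissible.
Let $\bar\xi_n$ be the running means of i.i.d.\ centered vectors $\xi_k\in\RR^N$ with $\norm{\xi_k}\le1$.
Then:

(i) $\PP\{\sup_n\sqrt n\,f(\bar\xi_n)>100s\}\le3e^{-s^2}$ for all $s\ge1$;

(ii) $\sqrt n\,f(\bar\xi_n)\to0$ a.s.;

(iii) $\sum_nn^{-1/2}\,\E f(\bar\xi_n)<\infty$.
\end{proposition}

\subsection{Time-Uniform and Almost Sure Results}

Combining the two propositions gives our upper bounds.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:1} to~\ref{as:4}, the following hold.

(i) For $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $n\ge1$,
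\begin{align*}
\norm{\ba_n-\ba_\star}^2\le{}&6400K\sqrt{\frac{\log(6/\delta)}n}\\
&+\frac{K'}n\log\frac{12N(n+1)^{N+2}}\delta .
\end{align*}

(ii) $n^{1/4}\norm{\ba_n-\ba_\star}\to0$ a.s.

(iii) $\sum_nn^{-1/2}\,\E\norm{\ba_n-\ba_\star}^2<\infty$.
\end{theorem}

Part (i) remains valid when the size of the dataset is chosen after looking at the data.
We have not optimized the numerical constants.

\section{Lower Bounds for Offline Learning}

\subsection{A Game with One Kink}

All our lower bounds use the same objective and constraint, with different distributions.
Their proofs are in Appendix~B.

\begin{example}\label{ex:kink}
(Purchases with a Minimum Charge)
Let $\mathcal X$ be the closed unit disc in $\RR^2$, let $\Phi(x)=x$, and write $y=(y_0,y_1,y_2)$.
Each player earns $y_0$ per unit, pays a price $\beta>0$ per unit on at least $y_1$ units, and must stay within the budget $y_2$ on average:
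\[
J^i(z^i;y,z^{-i})=-y_0z^i,\qquad h^i(z^i;y)=\beta(z^i\vee y_1)-y_2 .
\]
Assumptions~\ref{as:1} to~\ref{as:3} hold for any compact $\mathcal Y$.
The \emph{unit game} is the case $N=R=\lambda=\beta=1$ and $\mathcal Y=[-1,1]^3$.
\end{example}

The players in this example do not interact, so the difficulty comes from the constraints.
In each distribution below, $X$ equals each of $e_1$ and $e_2$ with probability at least $1/4$.
Hence $\E\ip aX^2\ge\norm a^2/4$, and the lower bounds also apply, up to this factor, to the mean-square error of the decisions themselves.

\subsection{Limits of Arbitrary Learning Rules}

We first show that every factor in the leading term of Theorem~\ref{thm:upper}(i) is needed.

\begin{theorem}\label{thm:minimax}
Fix $N\ge1$, positive $R,\lambda,M_F,M_h$, and $0<\eps_h\le M_h/8$.
Let $\delta\in(0,1/4)$, and let $n$ be so large that $\epsilon\coloneqq\sqrt{\log(1/(4\delta))/n}$ satisfies $K\epsilon\le NR^2/2$.
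In Example~\ref{ex:kink} with $\beta=L_h=4\eps_h/R$, there are two distributions satisfying Assumptions~\ref{as:1} to~\ref{as:4} with these constants such that, for every learning rule, under one of them
\[
\PP\big\{\norm{\hat\ba_n-\ba_\star}^2\ge K\epsilon/128\big\}>\delta .
\]
\end{theorem}

These two distributions depend on $n$, whereas the theorem of \cite{HH} concerns one distribution as $n\to\infty$.
The next result shows that Theorem~\ref{thm:upper}(ii) is optimal in that sense too.

\begin{theorem}\label{thm:individual}
Let $r_n>0$ satisfy $\liminf_nn^{1/4}r_n=0$.
For every learning rule in the unit game, there is a distribution satisfying Assumption~\ref{as:4} with $\eps_h=1/8$ under which
\[
\limsup_{n\to\infty}\norm{\hat\ba_n-\ba_\star}/r_n=\infty\quad\text{a.s.}
\]
\end{theorem}

The proof repeatedly adds a few atoms of small mass, which create many well-separated equilibria whose budgets cannot be told apart.

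\begin{remark}
Two basis functions are necessary.
If $d=1$, each player's feasible set is an interval.
Taking convex combinations with $a^i_\circ$ shows that its endpoints move by $O(|b^i|)$ when the level changes from $0$ to $b^i$.
The projection onto an interval is Lipschitz in the endpoints, and $\ba(b)$ is the fixed point of a projected pseudo-gradient step, which is a contraction for a small step size.
Thus $\norm{\ba(b)-\ba_\star}=O(\norm b)$.
The function $f$ built in the proof of Lemma~\ref{le:levels} is then $O(\norm w^2)$.
Proposition~\ref{pr:reduction}, \eqref{eq:pinelis} and the Borel--Cantelli lemma give $\norm{\ba_n-\ba_\star}=O(\sqrt{\log n/n})$ a.s.
\end{remark}

\subsection{Exact Description of the Rates}

Theorem~\ref{thm:individual} produces large errors along a subsequence.
Errors that are large at every sample size are restricted by Theorem~\ref{thm:upper}(iii).
For nonincreasing lower bounds, there is no other restriction.

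\begin{theorem}\label{thm:series}
Let $r_n>0$ be nonincreasing with $\sum_nr_n^2/\sqrt n<\infty$.
In the unit game there is a distribution satisfying Assumption~\ref{as:4} with $\eps_h=1/3$ under which $\E\norm{\ba_n-\ba_\star}^2/r_n^2\to\infty$.
\end{theorem}

Theorems~\ref{thm:upper}, \ref{thm:individual} and~\ref{thm:series} immediately give two equivalences.

\begin{corollary}\label{cor:exact}
Consider all games and distributions satisfying Assumptions~\ref{as:1} to~\ref{as:4}, and let $r_n>0$.

(i) Some learning rule has a.s.\ error $O(r_n)$ in all of them if and only if $\liminf_nn^{1/4}r_n>0$.
In that case the empirical equilibrium has a.s.\ error $o(r_n)$.

(ii) Let $r_n$ be nonincreasing.
One of them has $\E\norm{\ba_n-\ba_\star}^2\ge r_n^2$ for all large $n$ if and only if $\sum_nr_n^2/\sqrt n<\infty$.
\end{corollary}

For example, the mean-square error in a fixed game can stay above $n^{-1/2}(\log n)^{-\gamma}$ exactly when $\gamma>1$.

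\section{Conclusion}

The consistency theorem of Huang and Hu can be strengthened to the a.s.\ rate $o(n^{-1/4})$, and no learning rule has a faster guarantee under their assumptions.
To leading order, a guarantee for all sample sizes costs only an absolute factor more than a guarantee for one.
Our analysis keeps $\lambda$ fixed, and we do not claim that the lower-order term in Theorem~\ref{thm:upper}(i) is sharp.
It would be interesting to know which rates are possible when $\lambda$ decreases with $n$.

\begin{thebibliography}{99}
\bibitem{HH} Y.~Huang and J.~Hu, ``Offline learning of decision functions in multiplayer games with expectation constraints,'' arXiv:2402.15724, 2024.
\bibitem{WA} W.~Wang and S.~Ahmed, ``Sample average approximation of expected value constrained stochastic programs,'' \emph{Oper. Res. Lett.}, vol.~36, 2008.
\bibitem{OT} R.~I. Oliveira and P.~Thompson, ``Sample average approximation with heavier tails II,'' arXiv:1711.04734, 2017.
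\bibitem{Sh} A.~Shapiro, ``Asymptotic analysis of stochastic programs,'' \emph{Ann. Oper. Res.}, vol.~30, 1991.
\bibitem{KR} A.~J. King and R.~T. Rockafellar, ``Asymptotic theory for solutions in statistical estimation and stochastic programming,'' \emph{Math. Oper. Res.}, vol.~18, 1993.
\bibitem{DR} J.~C. Duchi and F.~Ruan, ``Asymptotic optimality in stochastic optimization,'' \emph{Ann. Statist.}, vol.~49, 2021.
\bibitem{Yen} N.~D. Yen, ``H\"older continuity of solutions to a parametric variational inequality,'' \emph{Appl. Math. Optim.}, vol.~31, 1995.
\bibitem{BS} J.~F. Bonnans and A.~Shapiro, \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.
\bibitem{BFW} D.~Banholzer, J.~Fliege, and R.~Werner, ``On rates of convergence for sample average approximations in the almost sure sense and in mean,'' \emph{Math. Program.}, vol.~191, 2022.
\bibitem{NWG} H.~D. Nguyen, J.~Westerhout, and X.~Guo, ``On rates of convergence for sample average approximations without smoothness,'' arXiv:2604.25153, 2026.
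\bibitem{Fa} R.~H. Farrell, ``Asymptotic behavior of expected sample size in certain one sided tests,'' \emph{Ann. Math. Statist.}, vol.~35, 1964.
\bibitem{KG} A.~Kirichenko and P.~Gr\"unwald, ``Minimax rates without the fixed sample size assumption,'' arXiv:2006.11170, 2020.
\bibitem{DH} J.~Duchi and S.~Haque, ``An information-theoretic lower bound in time-uniform estimation,'' arXiv:2402.08794, 2024.
\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd~ed. Cambridge Univ. Press, 1952.
\bibitem{Ro} H.~Robbins, ``Statistical methods related to the law of the iterated logarithm,'' \emph{Ann. Math. Statist.}, vol.~41, 1970.
\bibitem{HRMS} S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon, ``Time-uniform, nonparametric, nonasymptotic confidence sequences,'' \emph{Ann. Statist.}, vol.~49, 2021.
\bibitem{BT} B.~Bercu and A.~Touati, ``Exponential inequalities for self-normalized martingales with applications,'' \emph{Ann. Appl. Probab.}, vol.~18, 2008.
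\bibitem{ADS} F.~Areces, J.~Duchi, and M.~Sommers, ``Finding a stationary point of a stochastic convex problem,'' arXiv:2607.06883, 2026.
\bibitem{AL} A.~Antos and G.~Lugosi, ``Strong minimax lower bounds for learning,'' \emph{Mach. Learn.}, vol.~30, 1998.
\bibitem{Pi} I.~Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, vol.~22, 1994.
\bibitem{Zh} A.~Zhai, ``A high-dimensional CLT in $W_2$ distance with near optimal convergence rate,'' \emph{Probab. Theory Related Fields}, vol.~170, 2018.
\bibitem{Be} D.~P. Bertsekas, ``Stochastic optimization problems with nondifferentiable cost functionals,'' \emph{J. Optim. Theory Appl.}, vol.~12, 1973.
\bibitem{Ts} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\appendices
\section{Proofs of the Upper Bounds}

\subsubsection{Proof of Lemma~\ref{le:levels}}

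Write $\bar b^i=b^i\vee(-\eps_h/2)$ and $\ba=\ba(b)$.
The block $a^i$ minimizes the linear function $\ip{\FF^i(\ba)}{\cdot}$ over $\{c\in\BB:\hh^i(c)\le\bar b^i\}$.
By Slater's condition there is $\bar\mu^i(b)\ge0$ with
\begin{equation}\label{eq:mult}
\ip{\FF^i(\ba)}{c-a^i}+\bar\mu^i(b)\big(\hh^i(c)-\bar b^i\big)\ge0,\quad c\in\BB .
\end{equation}
Taking $c=a^i_\circ$ gives $\bar\mu^i(b)\,\eps_h/2\le2RG$, so $\bar\mu^i(b)\le\Lambda$.
Now use \eqref{eq:mult} for $b$ with $c=a^i(b')$, and for $b'$ with $c=a^i(b)$.
Summing and applying strong monotonicity yields
\[
\lambda\norm{\ba(b)-\ba(b')}^2\le\ip{\bar\mu(b)-\bar\mu(b')}{\bar b'-\bar b}.
\]
Set $\mu^i(b)=\Lambda$ if $b^i<-\eps_h/2$, and $\mu^i(b)=\bar\mu^i(b)$ otherwise.
The right side is then at most $\ip{\mu(b)-\mu(b')}{b'-b}$.
Indeed, the $i$th terms agree unless exactly one of $b^i,b'^i$ is below $-\eps_h/2$.
If that one is $b^i$, the new term is $(\Lambda-\bar\mu^i(b'))(b'^i-b^i)$.
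This is at least $(\Lambda-\bar\mu^i(b'))(\bar b'^i-\bar b^i)$, which is at least the old term.

With $b=2M_h\sqrt N\,w$, put $u(w)=\ba(b)/\sqrt{8K}$ and $m(w)=-\mu(b)/(\Lambda\sqrt N)$.
The range of $m$ has diameter at most one, so \eqref{eq:K} gives
\begin{align}
\norm{u(w)-u(w')}^2&\le\ip{m(w)-m(w')}{w-w'}\notag\\
&\le\norm{w-w'}.\label{eq:mono}
\end{align}

Fix $w$.
By \eqref{eq:mono}, $\chi(t)=\ip{m(tw)}w$ is nondecreasing, and its oscillation is at most $\norm w$.
For $\rho\in(0,1)$ we therefore have
\begin{align*}
&\int_0^\infty\frac{\norm{u(tw)-u(\rho tw)}^2}{t^2}\,dt\\
&\quad\le(1-\rho)\int_0^\infty\frac{\chi(t)-\chi(\rho t)}t\,dt
\le(1-\rho)\log(1/\rho)\norm w .
\end{align*}
The last step holds because the integral over $[A,B]$ equals $\int_{\rho B}^B\chi(t)\,dt/t-\int_{\rho A}^A\chi(t)\,dt/t$.

Let $q(w)=\norm{u(w)-u(0)}^2$.
Since $u$ is continuous, $u(tw)-u(0)=\sum_{k\ge0}[u(\rho^ktw)-u(\rho^{k+1}tw)]$.
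Apply the last display to each $\rho^kw$ and use Minkowski's inequality:
\[
\int_0^\infty\frac{q(tw)}{t^2}\,dt\le\frac{(1-\rho)\log(1/\rho)}{(1-\sqrt\rho)^2}\norm w .
\]
The constant tends to $4$ as $\rho\uparrow1$.

Finally, let $f(w)=\inf_{w'}\{q(w')+\norm{w-w'}\}$.
This function is nonnegative, $1$-Lipschitz and at most $q$, so it is admissible.
By \eqref{eq:mono}, $q(w)\le2q(w')+2\norm{w-w'}$ for all $w'$.
Hence $q\le2f$, which is the claim. \hfill$\square$

\subsubsection{Proof of Proposition~\ref{pr:reduction}}

Let $\ell=\log(6N(n+1)^N/\eta)\ge1$ and $\gamma=\sqrt{8\ell/n}$.
If $M_h\gamma>\eps_h/2$, then $K'\ell/n\ge4NR^2$ and the bound is trivial.
So assume $M_h\gamma\le\eps_h/2$.
By \eqref{eq:pinelis}, the sample mean of a random vector of norm at most $c$ is within $c\gamma$ of its expectation, except with probability $2e^{-\ell}$.

\emph{Deterministic comparison points.}
Let $\Gamma=(M_h/n)\mathbb Z^N\cap[-\eps_h/2,\eps_h/2]^N$.
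Since $\eps_h\le M_h$, we have $|\Gamma|\le(n+1)^N$.
Extend each $h^i(\cdot;y)$ to a convex $L_h$-Lipschitz function on $\RR$, using the slopes $\pm L_h$ outside $[-R,R]$.

Fix $b\in\Gamma$, and write $\ba=\ba(b)$ and $\mu=\mu(b)$.
By \eqref{eq:mult}, $\mu^i(\hh^i(a^i)-b^i)=0$, and $a^i$ minimizes $\ip{\FF^i(\ba)}\cdot+\mu^i\hh^i$ over $\BB$.
Every subgradient of the expectation of a finite convex integrand is the expectation of a measurable selection of subgradients \cite{Be}.
So there are subgradients $g^i(x,y)$ of $c\mapsto h^i(\ip c{\Phi(x)};y)$ at $a^i$, of norm at most $L_h$, with
\begin{equation}\label{eq:subgrad}
\ip{\FF^i(\ba)+\mu^i\E g^i}{c-a^i}\ge0,\quad c\in\BB .
\end{equation}
Let $\zeta(b)$ be the sample mean minus the expectation of $[F^i(\hat z(X);Y)\Phi(X)+\mu^ig^i(X,Y)]_i$, where $\hat z$ has coefficients $\ba$.

Put $\Delta=\hh_n-\hh$.
Consider the following bounds, for all $i\in[N]$ and $b\in\Gamma$:
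\begin{gather*}
|\Delta^i(a^i_\circ)|\le M_h\gamma,\qquad|\Delta^i(a^i_\star)|\le M_h\gamma,\\
|\Delta^i(a^i(b))-\Delta^i(a^i_\star)|\le L_h\gamma\norm{a^i(b)-a^i_\star},\\
\norm{\zeta(b)}\le\sqrt N(M_F+\Lambda L_h)\gamma\eqqcolon\lambda\sigma .
\end{gather*}
There are at most $2N+(N+1)(n+1)^N\le3N(n+1)^N$ of them.
They all hold with probability at least $1-\eta$, and we work on this event.

\emph{Comparison with the empirical equilibrium.}
We have $\hh^i_n(a^i_\circ)\le-\eps_h/2$.
As in \eqref{eq:mult}, there is $\mu_n\in[0,\Lambda]^N$ with
\begin{equation}\label{eq:emp}
\ip{\FF_n(\ba_n)}{\ba-\ba_n}+\ip{\mu_n}{\hh_n(\ba)}\ge0,\quad\ba\in\BB^N .
\end{equation}
Round the coordinates of $b_n=-\Delta(\ba_\star)=2M_h\sqrt N\,\bar\xi_n$ toward zero to get $b\in\Gamma$ with $|b^i-b_n^i|\le M_h/n$.
Take $\ba=\ba(b)$ and $\mu=\mu(b)$.
The sample mean $g^i_n$ of $g^i$ is a subgradient of $\hh_n^i$ at $a^i$, and $\hh^i_n(a_n^i)\le0$.
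Hence $\ip{g_n^i}{a_n^i-a^i}\le-\hh_n^i(a^i)$, and \eqref{eq:subgrad} with $c=a_n^i$ implies
\[
\ip{\FF_n(\ba)}{\ba_n-\ba}-\ip\mu{\hh_n(\ba)}\ge\ip{\zeta(b)}{\ba_n-\ba}.
\]
Add this to \eqref{eq:emp} and write $D=\norm{\ba_n-\ba}$.
Strong monotonicity gives
\[
\lambda D^2\le\lambda\sigma D+\ip{\mu_n-\mu}{\hh_n(\ba)}.
\]
Now decompose
\[
\hh_n(\ba)=(\hh(\ba)-b)+(b-b_n)+(\Delta(\ba)-\Delta(\ba_\star)).
\]
The first vector is nonpositive and orthogonal to $\mu$, so it contributes at most zero.
The second contributes at most $N\Lambda M_h/n=4\lambda K/n$.
The third contributes at most $\Lambda L_h\gamma\sqrt N\norm{\ba-\ba_\star}\le\lambda\sigma\norm{\ba-\ba_\star}$.
Using $2xy\le x^2+y^2$ twice, we obtain $D^2\le2\sigma^2+8K/n+\norm{\ba-\ba_\star}^2$.
Therefore
\[
\norm{\ba_n-\ba_\star}^2\le4\norm{\ba-\ba_\star}^2+4\sigma^2+16K/n .
\]
By Lemma~\ref{le:levels} and the Lipschitz property of $f$, we have $\norm{\ba-\ba_\star}^2\le16K(f(\bar\xi_n)+1/(2n))$.
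The claim follows because $4\sigma^2+48K/n\le K'\ell/n$. \hfill$\square$

\subsubsection{Proof of Proposition~\ref{pr:maximal}(i)}

Let $\Sigma=\E\xi_1\xi_1^\top$, $\Sigma_n=\frac1n\sum_{k\le n}\xi_k\xi_k^\top$ and $V_n=\Sigma+\Sigma_n$.
Both $\Sigma$ and $\Sigma_n$ are positive semidefinite with trace at most one.
The inequality $e^{x-x^2/2}\le1+x+x^2/2$, valid for all real $x$, shows that for each $\theta\in\RR^N$,
\[
\mathcal E_n(\theta)=\exp\big(n\ip\theta{\bar\xi_n}-\tfrac n2\theta^\top V_n\theta\big),\qquad\mathcal E_0(\theta)=1,
\]
is a supermartingale.

Put $v_n=\sqrt n\,\bar\xi_n$ and $T_n(\kappa)=v_n^\top(I+\kappa V_n)^{-1}v_n$.
Let $g$ be a standard Gaussian vector, and let $\E'$ denote expectation over auxiliary Gaussian variables with the data held fixed.
Complete the square and use $\det(I+\kappa V_n)\le e^{2\kappa}$.
For every $\kappa>0$ and every measurable $\psi\ge0$, this gives
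\begin{equation}\label{eq:gauss}
\E'\big[\mathcal E_n(\sqrt{\kappa/n}\,g)\psi(\sqrt\kappa\,g)\big]\ge e^{\kappa(T_n(\kappa)-2)/2}\,\E'\psi(\vartheta_\kappa),
\end{equation}
where $\vartheta_\kappa$ is Gaussian with covariance $\kappa(I+\kappa V_n)^{-1}$ and mean $\kappa(I+\kappa V_n)^{-1}v_n$.

\emph{Three exceptional events.}
Let $\kappa_n=1+2s^{-2}\log(n+1)$, so that $e^{-\kappa_ns^2}=e^{-s^2}(n+1)^{-2}$.
First, \eqref{eq:gauss} with $\psi=1$ and Markov's inequality show that
\begin{equation}\label{eq:ev1}
T_n(\kappa_n)<4s^2
\end{equation}
except with probability $e^{-\kappa_ns^2}$.

Second, \eqref{eq:pinelis} in the Frobenius norm gives $\norm{\Sigma_n-\Sigma}\le\sqrt{8\kappa_ns^2/n}$ except with probability $2e^{-\kappa_ns^2}$.
This bound implies
\begin{equation}\label{eq:ev2}
\kappa_n\norm{\Sigma_n-\Sigma}\le32 .
\end{equation}
Indeed, \eqref{eq:ev2} is trivial if $\kappa_n\le2$.
Otherwise $\kappa_n\le\kappa_ns^2\le4\log(n+1)$, and it follows from $\log^3(n+1)\le2n$.

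Third, define the mixture
\[
\mathcal M_n=\int_0^\infty\E'\big[\mathcal E_n(\tau g)\,f(2\tau\Sigma g)\big]\frac{d\tau}{\tau^2}.
\]
It is a nonnegative supermartingale by Tonelli's theorem, and \eqref{eq:hardy} gives $\mathcal M_0\le8\E'\norm{\Sigma g}\le8$.
By Ville's inequality, except with probability $e^{-s^2}$,
\begin{equation}\label{eq:ev3}
\sup_n\mathcal M_n<8e^{s^2}.
\end{equation}
Since $1+3\sum_{n\ge1}(n+1)^{-2}<3$, the bounds \eqref{eq:ev1}--\eqref{eq:ev3} hold for all $n$ with probability at least $1-3e^{-s^2}$.

\emph{A large value of $f$ forces a large mixture.}
Work on that event.
Let $f_n(v)=\sqrt n\,f(v/\sqrt n)$, which is $1$-Lipschitz, and suppose that $f_n(v_n)>100s$ for some $n$.
Substituting $\tau=\sqrt{\kappa/n}$ and using \eqref{eq:gauss} gives
\begin{equation}\label{eq:mix}
\mathcal M_n\ge\int_0^\infty e^{\kappa(T_n(\kappa)-2)/2}\,\E'f_n(2\Sigma\vartheta_\kappa)\,\frac{d\kappa}{2\kappa^{3/2}}.
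\end{equation}
We have $T_n(0)=\norm{v_n}^2>10^4s^2$.
By \eqref{eq:ev1} and continuity, $T_n(\kappa_*)=4s^2$ for some $\kappa_*<\kappa_n$.
Since $T_n(\kappa)\ge\norm{v_n}^2/(1+2\kappa)$, we have $\kappa_*>1000$.
The function $T_n(\kappa)$ is nonincreasing and $\kappa T_n(\kappa)$ is nondecreasing.
Hence
\[
4s^2\le T_n(\kappa)\le8s^2\quad\text{for }\kappa\in[\kappa_*/2,\kappa_*].
\]

For such $\kappa$, let $r=(I+\kappa V_n)^{-1}v_n$.
Then $\norm r^2\le T_n(\kappa)\le8s^2$ and $\E'\vartheta_\kappa=\kappa r$.
By \eqref{eq:ev2},
\[
\norm{v_n-2\Sigma\,\E'\vartheta_\kappa}=\norm{r+\kappa(\Sigma_n-\Sigma)r}\le33\sqrt8\,s .
\]
Since $V_n\succeq\Sigma$, we also have
\[
\E'\norm{\Sigma(\vartheta_\kappa-\E'\vartheta_\kappa)}^2\le\tr\big(\kappa\Sigma(I+\kappa\Sigma)^{-1}\Sigma\big)\le\tr\Sigma\le1 .
\]
It follows that $\E'f_n(2\Sigma\vartheta_\kappa)\ge100s-33\sqrt8\,s-2\ge4$.
Restricting \eqref{eq:mix} to $[\kappa_*/2,\kappa_*]$ now yields
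\[
\mathcal M_n\ge4(\sqrt2-1)\,\kappa_*^{-1/2}e^{\kappa_*s^2/2}\ge8e^{s^2},
\]
which contradicts \eqref{eq:ev3}. \hfill$\square$

\subsubsection{Proof of Proposition~\ref{pr:maximal}(ii) and (iii)}

By \eqref{eq:hardy} and polar coordinates, $\int_{\RR^N}f(w)\norm w^{-N-1}dw<\infty$.
For $j\ge0$, put
\[
\gamma_j=2^j\max\{f(w):2^{-j-1}\le\norm w\le2^{-j}\}\le1 .
\]
On the ball of radius $\gamma_j2^{-j-2}$ around a maximizer, $f\ge\frac34\gamma_j2^{-j}$.
This ball lies in $\{2^{-j-2}\le\norm w\le2^{-j+1}\}$.
It therefore contributes at least $c_N\gamma_j^{N+1}$ to the integral, with $c_N>0$ depending only on $N$.
These annuli have bounded overlap, so $\sum_j\gamma_j^p<\infty$ for $p=N+1$.

Let $U_k$ and $W_k$ be the maxima of $\norm{\bar\xi_n}$ and of $\sqrt n\,f(\bar\xi_n)$ over $4^k\le n<4^{k+1}$.
Then
\[
W_k^p\le\sum_{j\ge0}(2^{k+1-j}\gamma_j)^p\,\mathbf 1\{U_k\ge2^{-j-1}\}.
\]
By \eqref{eq:pinelis}, $\PP\{U_k\ge2^{-j-1}\}\le2\exp(-4^{k-j}/32)$.
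Thus
\[
\sum_k\E W_k^p\le\sum_j\gamma_j^p\sum_{l\in\mathbb Z}2^{p(l+1)+1}e^{-4^l/32}<\infty .
\]
Hence $W_k\to0$ a.s., which is (ii).

For (iii), \eqref{eq:zhai} and the Lipschitz property give
\[
\E f(\bar\xi_n)\le\E f(Z/\sqrt n)+C\sqrt N(1+\log n)/n .
\]
The second term is summable against $n^{-1/2}$.
For the first, fix $Z$ and let $\phi(x)=x^{-1/2}f(Z/\sqrt x)$.
This function is locally Lipschitz with $|\phi'(x)|\le\norm Zx^{-2}$ almost everywhere.
Moreover, $\int_1^\infty\phi=2\int_0^1f(tZ)t^{-2}dt\le8\norm Z$.
Hence $\sum_n\phi(n)\le10\norm Z$, which has finite expectation. \hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:upper}}

For (i), apply Proposition~\ref{pr:reduction} at each $n$ with $\eta=\delta/(2(n+1)^2)$, and Proposition~\ref{pr:maximal}(i) with $s^2=\log(6/\delta)$.
The failure probabilities sum to at most $\delta$.

Next take $\eta=(n+1)^{-2}$.
Outside an event of this probability,
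\[
\norm{\ba_n-\ba_\star}^2\le64Kf(\bar\xi_n)+O(\log(n+1)/n).
\]
The Borel--Cantelli lemma and Proposition~\ref{pr:maximal}(ii) give (ii).
The squared error never exceeds $4NR^2$, so the same inequality holds in expectation.
Proposition~\ref{pr:maximal}(iii) then gives (iii). \hfill$\square$

\section{Proofs of the Lower Bounds}

In Example~\ref{ex:kink}, write
\[
p=\E[Y_0X]/\lambda,\quad H(c)=\beta\,\E[\ip cX\vee Y_1],\quad\theta=\E Y_2 .
\]
Then $\FF^i(\ba)=\lambda(a^i-p)$, so each $a^i_\star$ is the projection of $p$ onto $\{c\in\BB:H(c)\le\theta\}$.
We use the following sufficient condition.

\smallskip
\noindent(P) If $\norm c<R$, $H(c)=\theta$, and $p-c$ is a nonnegative multiple of a subgradient of $H$ at $c$, then $c$ is this projection.
\smallskip

\subsubsection{Proof of Theorem~\ref{thm:minimax}}

Let $\rho=M_F/(3\lambda)+R/4$, so that $G/(4\lambda)\le\rho\le G/(3\lambda)$.
Define $\psi\in(0,\pi/4)$ by
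\[
\rho\sin^2\psi=\frac{RM_h\epsilon}{8\eps_h}.
\]
This is possible because $\rho\ge R/4$ and the definition implies
\begin{equation}\label{eq:psi}
\frac{K\epsilon}{32N}\le\rho^2\sin^2\psi\le\frac{K\epsilon}{24N}\le\frac{R^2}{48}.
\end{equation}
In particular, $\sin^2\psi\le1/3$ and $\rho\tan\psi<R/4$.
Put
\begin{gather*}
x=(\cos2\psi,\sin2\psi),\qquad c_0=-\tfrac R4e_1,\\
c_1=c_0+\rho\tan\psi\,(\sin2\psi,-\cos2\psi).
\end{gather*}
Both $c_0$ and $c_1$ have norm below $R/2$, and $\ip{c_0}x=\ip{c_1}x\eqqcolon y\in[-R/4,0]$.

Let $(X,Y_0,Y_1)$ be uniform on the three points $(e_1,M_F,-R)$, $(e_2,0,R)$ and $(x,0,y)$.
Then $p=c_0+\rho e_1$ and, on $\BB$,
\[
H(c)=\tfrac\beta3\big(\ip c{e_1}+R+(\ip cx\vee y)\big).
\]
Both $\frac\beta3e_1$ and $\frac\beta3(e_1+x)$ are subgradients of $H$ at $c_0$ and at $c_1$.
We have $p-c_0=\rho e_1$, while
\[
p-c_1=\rho\cos2\psi\,(1,\tan\psi),\quad e_1+x=2\cos^2\psi\,(1,\tan\psi).
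\]
By (P), $c_j$ is every player's equilibrium coefficient when the budget has mean $\theta_j\coloneqq H(c_j)$.
These means lie in $[0,\beta R/3]\subseteq[0,M_h/6]$, and
\[
\theta_1-\theta_0=\tfrac{2\beta}3\rho\sin^2\psi=M_h\epsilon/3 .
\]

Under $P_j$, let $Y_2\in\{\pm M_h/2\}$ be independent of the other variables and have mean $\theta_j$.
Take $\mathcal Y=[0,M_F]\times[-R,R]\times[-M_h/2,M_h/2]$.
Then $|F^i|\le M_F$ and $|h^i|\le\beta R+M_h/2\le M_h$.
Also $H(-Re_1)=\theta_0-\eps_h$, so both laws satisfy Assumption~\ref{as:4}.

The two laws differ only in a Bernoulli parameter, which lies in $[1/2,2/3]$ and changes by $\epsilon/3$.
Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives $\mathrm{KL}(P_0\|P_1)\le\frac92(\epsilon/3)^2=\epsilon^2/2$.
By the Bretagnolle--Huber inequality \cite[Lemma~2.6]{Ts}, every event $A$ satisfies
\[
P_0^n(A)+P_1^n(A^c)\ge\tfrac12e^{-n\mathrm{KL}(P_0\|P_1)}\ge\sqrt\delta>2\delta .
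\]
By \eqref{eq:psi}, the squared distance between the two equilibria is $N\rho^2\tan^2\psi\ge K\epsilon/32$.
Let $A$ be the event that $\hat\ba_n$ is at least half that distance from the equilibrium of $P_0$.
On $A^c$ it is at least as far from the equilibrium of $P_1$, and the theorem follows. \hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:individual}}

All laws in this proof have $Y_0=0$ and $Y_2\in\{\pm1\}$.
Thus $p=0$, and $\ba_\star(P)$ is the feasible point of least norm.
Under $P_\circ$, let $(X,Y_1)$ be uniform on $\{(e_1,-1),(e_2,1)\}$, and let $Y_2$ be independent with mean $1/4$.
Then $H(c)=(\ip c{e_1}+1)/2$ and $\ba_\star(P_\circ)=-e_1/2$.

Let $\mathcal P$ be the set of laws of this kind with $\TV(P,P_\circ)\le1/32$.
It is a complete metric space.
Since $|h^1|\le2$, the constraint functions of $P$ and $Q$ differ by at most $4\TV(P,Q)$.
So $-e_1$ is a Slater point with margin $1/8$ throughout $\mathcal P$.
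Taking convex combinations with $-e_1$ shows that the feasible sets of $P,Q\in\mathcal P$ are within Hausdorff distance $64\TV(P,Q)$.
Hence $\ba_\star$ is continuous on $\mathcal P$.

For an integer $m\ge1$, let $\mathcal U_m$ be the set of $P\in\mathcal P$ such that
\[
P^n\{\norm{\hat\ba_n-\ba_\star(P)}\le mr_n\}<1/m\quad\text{for some }n\ge m .
\]
This set is open, because the strict inequality survives a small increase of the radius, and both $P^n$ and $\ba_\star(P)$ are continuous in $P$.

Call $P$ \emph{regular} if the following hold:
$\TV(P,P_\circ)<1/32$;
$Y_2$ is independent of $(X,Y_1)$ and has mean $\theta\in(-1,1)$;
the point $c=\ba_\star(P)$ satisfies $0<\norm c<1$ and $H(c)=\theta$;
and $H$ is affine near $c$, with gradient a positive multiple of $-c$.
The law $P_\circ$ is regular.

\begin{lemma}\label{le:stairs}
For every $m$, every neighborhood of a regular law contains a regular law in $\mathcal U_m$.
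\end{lemma}

Given the lemma, choose nested closed balls $B_m\subseteq\mathcal U_m$ of $\mathcal P$, centered at regular laws, with positive radii tending to zero.
By completeness, some $P$ lies in all of them.
Under $P$, the event
\[
\Big\{\sup_{n\ge m}\norm{\hat\ba_n-\ba_\star}/r_n>m\Big\}
\]
has probability greater than $1-1/m$.
These events decrease with $m$, so their intersection has probability one. \hfill$\square$

\subsubsection{Proof of Lemma~\ref{le:stairs}}

Let $P$ be regular.
Choose orthonormal coordinates in which $c=(-\rho,0)$ and $\nabla H(c)=(\alpha,0)$, with $0<\rho<1$ and $\alpha>0$.
Fix a small $w\in(0,1)$.
Below $t\downarrow0$, and implied constants may depend on $P$, $m$ and $w$.
For $j=0,\dots,m$, put
\[
s_j=\frac{wj/m}{(1-w)\alpha+wj/(2m)},\quad c_j=-\rho(1-4jt^2)(1,s_jt).
\]
Then $0=s_0<s_1<\dots<s_m<2$.
The points $c_j$ tend to $c$, and their pairwise distances are at least a constant times $t$.
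With $x=(1/2,t)$,
\[
\ip{c_j}x=-\rho/2+\rho(2j-s_j)t^2+O(t^4).
\]
For small $t$ this is strictly increasing in $j$.
Let $y^{(k)}$ be the midpoint of $\ip{c_{k-1}}x$ and $\ip{c_k}x$, for $k\in[m]$.

Define a new law of $(X,Y_1)$ by keeping the old one with weight $1-w$ and placing mass $w/m$ at each $(x,y^{(k)})$.
The function $H$ becomes
\[
\tilde H(\cdot)=(1-w)H(\cdot)+\frac wm\sum_{k\in[m]}\big(\ip\cdot x\vee y^{(k)}\big).
\]
Near $c_j$, exactly the first $j$ thresholds are exceeded.
So for small $t$ the function $\tilde H$ is affine near $c_j$, with gradient
\[
\big((1-w)\alpha+wj/(2m),\;wjt/m\big).
\]
This is a positive multiple of $(1,s_jt)$, and hence of $-c_j$.
Moreover,
\[
\theta_j\coloneqq\tilde H(c_j)=(1-w)\theta-w\rho/2+O(t^2),
\]
and the common limit lies in $(-1,1)$.

Let $P_j$ combine the new law of $(X,Y_1)$ with an independent $Y_2$ of mean $\theta_j$.
For small $t$, we have $\TV(P_j,P)\le w+|\theta_j-\theta|/2\le2w$.
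By (P), $\ba_\star(P_j)=c_j$.
If $w$ was chosen small enough, every $P_j$ is therefore regular and lies in the given neighborhood.
Since $|\theta_j-\theta_0|=O(t^2)$, Pinsker's inequality gives $\TV(P_j^n,P_0^n)=O(\sqrt n\,t^2)$.

Now let $n\to\infty$ along a subsequence on which $n^{1/4}r_n\to0$, and take $t=(r_nn^{-1/4})^{1/2}$.
Then $\sqrt n\,t^2\to0$ and $t/r_n\to\infty$.
For large $n$, the $m+1$ events $\{\norm{\hat\ba_n-c_j}\le mr_n\}$ are disjoint.
One of them, say the $j$th, has $P_0^n$-probability at most $1/(m+1)$.
Its $P_j^n$-probability is below $1/m$ when $n$ is large, so $P_j\in\mathcal U_m$. \hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:series}}

Since $r_n$ is nonincreasing, the hypothesis gives $\sum_j2^jr_{4^j}^2<\infty$.
A convergent positive series remains convergent after multiplication by a suitable sequence tending to infinity.
So there is a probability vector $(w_j)_{j\ge1}$ with
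\[
w_j\ge2^{-j-1},\qquad w_j/(2^jr_{4^j}^2)\to\infty .
\]
Define $\tau_j\in(0,1]$ by $w_j\tau_j^2=2^{-j-1}$, and let $T$ have law $\sum_jw_j\delta_{\tau_j}$.
Let $Y_2=1/3$, and let $(X,Y_0,Y_1)$ be one of
\[
(e_1,1,-1),\qquad(e_2,0,1),\qquad\big(\tfrac12(1,T),0,0\big),
\]
each type having probability $1/3$.
Then $p=e_1/3$, and the constraint on $(u,v)\in\BB$ reads
\[
u/3+\E(u+Tv)_+/6\le0 .
\]
The feasible set contains $0$ and lies in $\{u\le0\}$, so $\ba_\star=0$.
The point $-e_1$ has Slater margin $1/3$.

Let $\pi_1$ and $\pi_2$ be the empirical frequencies of the first two types.
Sums over $k$ below run over the samples of the third type.
When the empirical problem is feasible, $\ba_n=(u,v)$ is the projection of $\pi_1e_1$ onto the subset of $\BB$ given by
\begin{equation}\label{eq:empcon}
\pi_1u+\frac1{2n}\sum_k(u+T^kv)_+\le\theta_n\coloneqq\frac13-\pi_2 .
\end{equation}
For $4^j\le n<4^{j+1}$, let $A_n$ be the event that $1\le\sqrt n\,\theta_n\le2$, that $1/4\le\pi_1\le1/2$, and that at least $nw_j/4$ samples of the third type have $T^k=\tau_j$.
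By the central limit theorem, the probability of the first condition has a positive limit.
The other two hold with probability tending to one by Chebyshev's inequality, because $nw_j\ge2^{j-1}\to\infty$.
Thus $\liminf_n\PP(A_n)>0$.

Assume that $A_n$ holds and that $n$ is large.
The origin is strictly feasible, so $\norm{\ba_n}\le\pi_1<1$.
The point $\pi_1e_1$ is infeasible.
Hence \eqref{eq:empcon} holds with equality, and for some $\mu>0$,
\[
\pi_1-u=\mu\Big(\pi_1+\frac1{2n}\sum_k\sigma_k\Big),\qquad-v=\frac\mu{2n}\sum_k\sigma_kT^k .
\]
Here $\sigma_k\in[0,1]$, and $\sigma_k=1$ whenever $u+T^kv>0$.
In particular $v\le0$, so equality in \eqref{eq:empcon} gives $\pi_1u\le\theta_n\le u_+$.
It follows that $n^{-1/2}\le u\le8n^{-1/2}$ and $\mu\ge\pi_1-u\ge1/8$.

If $\tau_j|v|\ge u$, then $|v|\ge2^{-j-1}/\tau_j=w_j\tau_j$.
Otherwise $\sigma_k=1$ for every sample with $T^k=\tau_j$, and the equation for $v$ gives $|v|\ge w_j\tau_j/64$.
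In both cases $\norm{\ba_n}^2\ge2^{-13-j}w_j$.
Since $r_n\le r_{4^j}$, we conclude that
\[
\frac{\E\norm{\ba_n-\ba_\star}^2}{r_n^2}\ge2^{-13}\,\PP(A_n)\,\frac{w_j}{2^jr_{4^j}^2}\to\infty .
\]
\hfill$\square$

\end{document}
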